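# How Much Memory Do Asymmetric Codebooks Need? The Gap to Capacity of Block, Finite-State and Markov Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract**

In communication with asymmetric codebooks, the decoder holds only a noisy copy of the encoder's codebook. With i.i.d. codeword letters the capacity is $\max_{p(x)} I(U;Y)$, while unlimited memory within the codewords raises it to $C=\max_{p(x)}\min\{I(X;U),I(X;Y)\}$. We ask how much of $C$ is lost when this memory is limited. For finite alphabets, memoryless channels and independently drawn codewords, we prove that the best source with independent blocks of length $k$ loses $(a+o(1))/\sqrt k$, and that the best source with $N$ hidden states loses $(b+o(1))/\ln N$. Under a uniqueness and a nondegeneracy condition on the optimal input, the best Markov source of order $k$ loses $(c+o(1))/k$. All three constants have single-letter formulas. They vanish for some channel pairs and are positive on a nonempty open set of pairs. For two identical binary symmetric channels with crossover probability $p\in(0,1/2)$ and dispersion $v$, they are $a=\sqrt{2v/\pi}$, $b=v$ and $c=v/h(p)$.

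## I. Introduction

Altuğ, Mıhçak, Özyeşil and Monga [1] model robust signal hashing as follows. A content owner has a collection of sequences $X^n$. A searcher receives a perturbed copy $U^n$ of each one, and must decide which sequence produced a noisy observation $Y^n$. When the letters of $X^n$ are i.i.d., the capacity is $\max_{p(x)}I(U;Y)$. The same mutual information governs biometric identification [2]. The distinctive feature of [1] is that the law of $X^n$ is chosen by the designer, and laws with memory are left open there.

Memory helps. If $X^n$ is a concatenation of words from a code that can be decoded over both channels, then $U^n$ and $Y^n$ share almost all of its entropy. The compound channel coding theorem [3] and data processing therefore show that unlimited memory achieves exactly $C=\max_p\min\{I(X;U),I(X;Y)\}$. We claim no novelty for this observation. Our question is how much memory is needed to come close to $C$, and whether the type of memory matters.

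The closest work we know is Merhav's [4], which treats noisy codebooks generated by a given hidden Markov source. It studies universal decoding and does not optimize the source. The quantity $I(U;Y)$ is also studied, for a fixed input, in [5]. Markov inputs are known to approach the capacity of intersymbol interference channels [6], but in our problem both channels are memoryless.

Our constants contain the channel dispersions of [7], [8]. Second-order equivocations are computed in [9], and the output distributions of good codes are analyzed by concentration methods in [10]. These results do not supply our converse, because a source need not be decodable from either output, or even from both. We overcome this by showing that near-optimality of $I(U^n;Y^n)$ itself forces the joint likelihood ratio to concentrate (Lemma 3.4).

For achievability we use random trellises and Viterbi's decomposition into detours [11]. The resulting picture of a finite buffer resembles the "information debt" of streaming codes for erasure channels [12], [13]. We express it through upward truncated variation [14]. The function $\chi$ below is the classical overflow rate of Brownian motion between two barriers [15].

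**Main Results:** We assume that

(i) all alphabets are finite,

(ii) the communication channel and the codebook perturbation are memoryless,

(iii) different codewords are drawn independently from one stationary ergodic source, and the error probability is averaged over messages and codebooks.

With matching achievability and converse bounds, Theorem 3.1 then determines

(i) the coefficient of $1/\sqrt k$ in the gap to $C$ for block sources, or equivalently the second-order term of $\max_{P_{X^k}} I(U^k;Y^k)$,

(ii) the coefficient of $1/\ln N$ for sources with $N$ states,

(iii) the coefficient of $1/k$ for Markov sources of order $k$, provided that a weighted single-letter problem has a unique maximizer, whose entropy exceeds $C$.

Section II defines the problem. Section III states the theorem, proves its two halves, and evaluates it in the binary symmetric case. Section IV concludes, and the lemmas are proved in the appendices.

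## II. Notation and Problem Statement

### A. Notation

Logarithms are natural. We write $X_s^t=(X_s,\dots,X_t)$, $X^t=X_1^t$ and $x^\pm=\max(\pm x,0)$. The binary entropy function is $h$. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Expressions such as $P(U^t|Y^t)$ denote a p.m.f. evaluated at its random arguments. Channels and single-letter distributions are applied to sequences as products.

We use two standard facts.

**(N)** A sum of independent centered variables, each bounded in absolute value by $\epsilon$, can be coupled with a centered Gaussian of the same variance so that the expected absolute difference is at most $\epsilon$ [16].

**(ES)** If $F$ is a function of independent variables and $F_j$ does not depend on the $j$-th one, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$. This is the Efron–Stein inequality [17].

### B. Problem Statement

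Let $W(y|x)$ be the communication channel and $V(u|x)$ the perturbation, on finite alphabets $\mathcal X,\mathcal Y,\mathcal U$. They act independently given their input.

*Definition 2.1:* Given a stationary ergodic source, the encoder's codebook consists of $\lceil e^{nR}\rceil$ independent copies of $X^n$. Passing each of them through $V$ gives the decoder's codebook. A uniformly chosen codeword is sent through $W$. The decoder knows all the laws, its own codebook and $Y^n$. The rate $R$ is *achievable* if the average error probability can be made to vanish as $n\to\infty$.

*Definition 2.2:* We consider three classes of sources.

(i) A *$k$-block source* concatenates i.i.d. blocks of length $k$, with a uniformly random phase.

(ii) An *$N$-state source* is a stationary process in which $(X_t,S_t)$ is drawn from a fixed kernel given $S_{t-1}$. The chain $(S_t)$ is irreducible and has at most $N$ states.

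(iii) A *Markov source of order $k$* is a stationary ergodic Markov chain of order $k$ on $\mathcal X$.

The suprema of the rates achievable within these classes are $C^{\mathrm B}_k$, $C^{\mathrm S}_N$ and $C^{\mathrm M}_k$.

*Lemma 2.1:* For a given source, the supremum of achievable rates is $\bar I=\lim_n\frac1nI(U^n;Y^n)$. For a $k$-block source, $k\bar I$ is the mutual information of one block. For an $N$-state source and every $n$,

$$|I(U^n;Y^n)-n\bar I|\le2\ln N. \tag{1}$$

*Proof:* See Appendix I. ∎

## III. Asymmetric Codebooks With Finite Memory

For a p.m.f. $p$ on $\mathcal X$, write $I_Y(p)=I(X;Y)$ and

$$v_Y(p)=\sum_xp(x)\operatorname{Var}\Big[\ln\frac{W(Y|x)}{(pW)(Y)}\,\Big|\,X=x\Big].$$

Define $I_U$ and $v_U$ likewise. All four functions are continuous in $p$. By the minimax theorem,

$$C=\max_p\min\{I_Y(p),I_U(p)\}=\min_{0\le\mu\le1}\max_p\,[\mu I_Y(p)+(1-\mu)I_U(p)].$$

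*Definition 3.1:* Let $\Pi$ be the set of maximizers in the first expression and $\Lambda$ the interval of minimizers in the second. Let $\lambda$ be the point of $\Lambda$ closest to $1/2$. Put

$$g(\theta)=\mathbb E(\theta+G)^+,\qquad \chi(\theta)=\frac{\theta}{1-e^{-\theta}},\qquad\chi(0)=1,$$

$$\kappa(\lambda)=\inf_\theta\,[g(\theta)-\lambda\theta]=\varphi(\Phi^{-1}(\lambda)),\qquad\psi(\lambda)=\inf_\theta\,[\chi(\theta)-\lambda\theta].$$

Both $g(\theta)-\theta/2$ and $\chi(\theta)-\theta/2$ are even and smallest at $0$. Hence $\kappa$ and $\psi$ are symmetric about $1/2$. Also, both infima may be restricted to *aligned* $\theta$, meaning that $\theta=0$ or $\theta(\lambda-1/2)>0$.

*Theorem 3.1:* Let $C>0$. As $k,N\to\infty$,

$$C^{\mathrm B}_k=C-\frac{\kappa(\lambda)}{\sqrt k}\min_{p\in\Pi}\Big(\sqrt{v_Y(p)}+\sqrt{v_U(p)}\Big)+o\Big(\frac1{\sqrt k}\Big), \tag{2}$$

$$C^{\mathrm S}_N=C-\frac{\psi(\lambda)}{2\ln N}\min_{p\in\Pi}\big(v_Y(p)+v_U(p)\big)+o\Big(\frac1{\ln N}\Big). \tag{3}$$

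If, in addition, $\lambda I_Y+(1-\lambda)I_U$ has a unique maximizer $p^*$ and $H(p^*)>C$, then

$$C^{\mathrm M}_k=C-\frac{\psi(\lambda)}{2k}\cdot\frac{v_Y(p^*)+v_U(p^*)}{H(p^*)-C}+o\Big(\frac1k\Big). \tag{4}$$

*Remark 3.1:* The factors $\kappa(\lambda)$ and $\psi(\lambda)$ are positive exactly when $0<\lambda<1$. This holds if $W=V$. It also holds whenever $C$ is below both individual capacities, an open condition met by a Z-channel and its mirror image. If moreover $v_Y+v_U>0$ on $\Pi$, then (3) and monotonicity in $N$ show that no finite-state source attains $C$. When a coefficient vanishes, the theorem gives only the stated $o(\cdot)$ bound.

*Definition 3.2:* For a sequence $f=(f_0,\dots,f_m)$ and $a>0$, the *upward truncated variation* is

$$\Gamma_a(f)=\max\sum_l\,(f_{t_l}-f_{s_l}-a),$$

where the maximum is over all families $s_1<t_1\le s_2<t_2\le\cdots$, including the empty one.

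This functional is convex in $f$ and $1$-Lipschitz for the $\ell^1$ norm. It does not increase when terms of $f$ are deleted.

*Lemma 3.1:* For each $\Theta$ there are $c,\epsilon_0>0$ with the following property. Let $|\theta|\le\Theta$. Let $f$ have independent increments, bounded in absolute value by $\epsilon\le\epsilon_0$, with variances $s_j$ and means $\theta s_j/2$. With $s=\sum_js_j$,

$$|\mathbb E\Gamma_1(f)-\chi(\theta)s/2|\le c(1+\epsilon s).$$

*Proof:* See Appendix II. ∎

### A. Achievability

*Theorem 3.2:* Under the respective assumptions of Theorem 3.1, relations (2)–(4) hold with "$\ge$".

The following lemma trades a small amount of one mutual information for the other.

*Lemma 3.2:* Let $p\in\Pi$, let $\theta$ be aligned, and let $a_Y,a_U\ge0$ and $\epsilon>0$. Put $r=\lambda\theta a_Y-(1-\lambda)\theta a_U-\epsilon$. There are $c\ge0$ and $p'$ such that, for small $\eta>0$, the p.m.f. $p_\eta=(1-c\eta)p+c\eta p'$ satisfies

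$$C+r\eta-I_Y(p_\eta)\le\theta a_Y\eta,\qquad C+r\eta-I_U(p_\eta)\le-\theta a_U\eta.$$

*Proof:* See Appendix III. ∎

*Proof of Theorem 3.2:* Fix $p\in\Pi$, an aligned $\theta$ and a small $\epsilon>0$. Whenever $X^n$ is a function of a random index $Z$,

$$I(U^n;Y^n)=I(Z;Y^n)-I(Z;Y^n|U^n)\ge H(Z)-H(Z|Y^n)-H(Z|U^n). \tag{5}$$

**Block sources:** Apply Lemma 3.2 with $a_Y=\sqrt{v_Y(p)}$, $a_U=\sqrt{v_U(p)}$ and $\eta=k^{-1/2}$. Round $p_\eta$ to a $k$-type $q$, which changes $kI_Y$ and $kI_U$ by $O(\ln k)$. Draw $M=\lceil e^{kC+r\sqrt k}\rceil$ words independently and uniformly from this type class, and let $Z$ select one uniformly.

The law of each word is at most $(k+1)^{|\mathcal X|}q^{\otimes k}$. With $\imath=\ln[W(Y^k|X^k)/(qW)(Y^k)]$, Jensen's inequality bounds the mean of $H(Z|Y^k)$ by

$$\mathbb E\ln\big(1+M(k+1)^{|\mathcal X|}e^{-\imath}\big)\le\mathbb E(\ln M-\imath)^++O(\ln k)\le\sqrt k\,a_Yg(\theta)+o(\sqrt k).$$

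The last step uses (N), since given $X^k$ the summands of $\imath$ are independent and $O(\ln k)$. Likewise, the mean of $H(Z|U^k)$ is at most $\sqrt k\,a_Ug(-\theta)+o(\sqrt k)$. Since $g(-\theta)=g(\theta)-\theta$, (5) shows that some choice of the words has

$$I(U^k;Y^k)\ge kC-\sqrt k\,\big[(a_Y+a_U)(g(\theta)-\lambda\theta)+\epsilon+o(1)\big].$$

Let $\epsilon\to0$ and optimize over $\theta$ and $p$.

**Construction of a finite-state source:** Fix $\tau\ge1$ and let $L\to\infty$. Apply Lemma 3.2 with

$$a_Y=\tfrac12(v_Y(p)+\epsilon),\qquad a_U=\tfrac12(v_U(p)+\epsilon),\qquad\eta=1/L,$$

and write $q=p_\eta$. The nonzero entries of $q$ are at least a constant times $1/L$. Set

$$b=\lfloor\sqrt L\rfloor,\quad M=\lceil e^{b(C+r/L)}\rceil,\quad\nu=\Big\lfloor\frac{(1-\epsilon)L}{\ln M}\Big\rfloor,\quad m=\Big\lfloor\frac{\tau L^2}b\Big\rfloor,\quad n=mb.$$

Then $R=(\ln M)/b=C+r/L+o(1/L)$. We build a random trellis $\mathcal T$ with $m$ sections.

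(i) A node at depth $j$ consists of a register in $\{1,\dots,M\}^\nu$ and a vector $(n_x)$ of letter counts summing to $jb$. One node at depth $0$ is the root.

(ii) Each node at depth $j<m$ has one branch for each input in $\{1,\dots,M\}$. All branches receive independent labels with law $q^{\otimes b}$. Following a branch shifts its input into the register and adds the letter counts of its label to $(n_x)$.

(iii) A sequence of $m$ inputs determines a path from the root, and hence a word of length $n$. The path is *admissible* if, at every depth $j$ and for every $x$,

$$|n_x-jb\,q(x)|\le\epsilon L\sqrt{q(x)}. \tag{6}$$

(iv) For a fixed trellis, the source concatenates the words of independent, uniformly chosen admissible paths, with a uniform phase.

Admissibility is a condition on nodes, so a uniform admissible path is a Markov chain. Take as the state the current branch and the position within it. The source then has at most $n(n+1)^{|\mathcal X|}M^{\nu+1}\le e^L$ states for large $L$.

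Let $\alpha(\mathcal T)$ be the fraction of admissible paths and $\pi=\mathbb E\alpha$. Along a fixed input sequence the letters are i.i.d. with law $q$. By Donsker's theorem for triangular arrays, the centered counts in (6), divided by $L\sqrt{q(x)}$, converge to a possibly degenerate Brownian motion on $[0,\tau]$. Thus $\liminf\pi>0$.

**Analysis of the equivocation:** Draw $\mathcal T$ and a uniform input sequence $Z$, and condition on the path being admissible. Denote expectation under this law by $\tilde{\mathbb E}$. Given $\mathcal T$, the path is uniform among the admissible ones. Given $(Z,X^n)$, the labels off the path are still independent with law $q^{\otimes b}$. Put

$$f_j=j\ln M-\ln\frac{W(Y^{jb}|X^{jb})}{(qW)(Y^{jb})}.$$

Any other path $z$ differs from $Z$ on a family of detours $(s,t]$. A detour that rejoins $Z$ has $t-s>\nu$, and its last $\nu$ inputs are prescribed. It therefore has at most $M^{t-s-\nu}$ choices of inputs. The last detour may fail to rejoin, which allows one extra factor $M^\nu$. Averaging the labels off the path, one depth at a time, gives

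$$\tilde{\mathbb E}\Big[\sum_z\frac{W(Y^n|x^n(z))}{W(Y^n|X^n)}\,\Big|\,Z,X^n,Y^n\Big]\le M^\nu\sum_{\text{families}}\ \prod_le^{f_{t_l}-f_{s_l}-\nu\ln M}\le M^\nu e^{1+\Gamma_a(f)},$$

where $a=\nu\ln M-2\ln m$. For the last inequality, there are at most $m^2$ intervals, so $\sum_{\text{families}}\prod_lm^{-2}\le(1+m^{-2})^{m^2}\le e$. Jensen's inequality now yields

$$\tilde{\mathbb E}\,H_{\mathcal T}(Z|Y^n)\le L+1+\tilde{\mathbb E}\,\Gamma_a(f), \tag{7}$$

where $H_{\mathcal T}$ denotes entropy for a fixed trellis.

Fix an admissible $X^n$. Let $\zeta_i$ be $\ln[W(Y_i|X_i)/(qW)(Y_i)]$ minus its conditional mean, and put

$$s_i=\operatorname{Var}\zeta_i+\epsilon,\qquad f'_t=\sum_{i\le t}\Big(\frac{\theta s_i}{2L}-\zeta_i\Big).$$

The conditional mean for a letter $x$ lies in $[0,\ln(1/q(x))]$. By (6), the first $jb$ conditional means therefore sum to within $|\mathcal X|\epsilon L$ of $jbI_Y(q)$. Also by (6), $\sum_{i\le jb}s_i=2a_Yjb+o(L^2)$ uniformly in $j$. Together with Lemma 3.2, this gives

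$$f_t-f_s\le f'_{tb}-f'_{sb}+2|\mathcal X|\epsilon L+o(L)\qquad(s<t).$$

Hence $\Gamma_a(f)\le\Gamma_{\gamma L}(f')$ for large $L$, where $\gamma=1-(2|\mathcal X|+2)\epsilon$.

Add independent fair steps $\pm\sqrt\epsilon$ to the increments of $f'$. By convexity this cannot decrease $\mathbb E\Gamma_{\gamma L}$. After division by $\gamma L$, the walk satisfies Lemma 3.1 with parameter $\gamma\theta$, increments $O(\ln L/L)$, and total variance $2a_Y\tau/\gamma^2+o(1)$. So (7) becomes

$$\tilde{\mathbb E}\,H_{\mathcal T}(Z|Y^n)\le L\big[\tau a_Y\chi(\gamma\theta)/\gamma+c+o(1)\big], \tag{8}$$

where $c$ depends only on $\theta$. The same bound holds for $U^n$, with $a_U$ and $-\theta$.

**Choice of the trellis:** Let $e(\mathcal T)\in[0,1]$ be any function of the trellis; it is needed only for Markov sources. We have $\tilde{\mathbb E}[1/\alpha]\le1/\pi$ and $\tilde{\mathbb E}[e/\alpha]\le\mathbb E[e]/\pi$. By Markov's inequality, with probability at least $1-2/L$ under the conditioned law,

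$$\alpha\ge\pi/L,\qquad e/\alpha^2\le L^2\,\mathbb E[e]/\pi^2. \tag{9}$$

Among these trellises, choose one whose two equivocations sum to at most $(1-2/L)^{-1}$ times the mean of that sum. It has $H(Z)\ge nR-O(\ln L)$. By (5) and (8),

$$\limsup_{L\to\infty}L(C-\bar I)\le-r+\frac{a_Y\chi(\gamma\theta)+a_U\chi(-\gamma\theta)}\gamma+\frac{2c}\tau. \tag{10}$$

As $\tau\to\infty$ and $\epsilon\to0$, the right side tends to $\frac12(v_Y(p)+v_U(p))(\chi(\theta)-\lambda\theta)$. Taking $L=\ln N$ and optimizing proves the lower bound in (3).

**Markov sources:** Use the same construction with $p=p^*$ and $L=k(H(p)-C)$. Every window of $k$ letters contains at least $\bar m=\lfloor k/b\rfloor-1$ complete sections. Its *location* consists of its phase and, if the first $\bar m$ complete sections belong to one word, the node at which they begin.

*Lemma 3.3:* Concatenate the words of two independent uniform paths, not required to be admissible. Take the window starting at a uniform position of the first word. Let $e(\mathcal T)$ be the probability that its letters are compatible with more than one location in $\mathcal T$. Then $\mathbb E[e]\le\exp(-c\sqrt L)$ for some $c>0$ and all large $L$.

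*Proof:* See Appendix IV. ∎

Use this function $e$ in (9). A window of the chosen source is then ambiguous with probability at most $e/\alpha^2$, which is smaller than every power of $1/k$. Given the window and its location, the next letter is independent of the earlier past. Writing $\bar H$ for the entropy rate, we obtain

$$H(X_0|X_{-k}^{-1})-\bar H=I(X_0;X_{-\infty}^{-k-1}|X_{-k}^{-1})\le H(\text{location}\,|\,X_{-k}^{-1}). \tag{11}$$

There are $e^{O(k)}$ locations, so (11) is also smaller than every power of $1/k$.

Consider the stationary order-$k$ Markov chain with the same $(k+1)$-letter marginal. It is ergodic, because any two $k$-words of positive probability occur infinitely often in the original source. On $k^3$ letters, the divergence of the original source from this chain is at most $k^3$ times (11). By Pinsker's inequality and continuity of entropy, their values of $I(U^{k^3};Y^{k^3})$ differ by $o(1)$. Both sources have $e^{O(k)}$ states, so by (1) their rates $\bar I$ differ by $O(k^{-2})$. Thus (10) also proves the lower bound in (4). ∎

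### B. Converse

*Theorem 3.3:* Under the respective assumptions of Theorem 3.1, relations (2)–(4) hold with "$\le$".

*Proof:* If $\bar p$ is the one-letter marginal of the source, then

$$\bar I\le\min\{I_Y(\bar p),I_U(\bar p)\}\le C. \tag{12}$$

This settles the case $\lambda\in\{0,1\}$. Assume $0<\lambda<1$ from now on.

**Step 1: Splitting the loss.** Every $p\in\Pi$ maximizes $\lambda I_Y+(1-\lambda)I_U$ and has $I_Y(p)=I_U(p)=C$. By strict concavity of entropy, $Q_Y=pW$ and $Q_U=pV$ are the same for all $p\in\Pi$. Differentiating toward a point mass gives

$$\lambda D(W(\cdot|x)\|Q_Y)+(1-\lambda)D(V(\cdot|x)\|Q_U)\le C\qquad\text{for all }x. \tag{13}$$

Let $w_Y(x)$ be the variance of $\ln[W(Y|x)/Q_Y(Y)]$ given $X=x$, and extend $w_Y$ linearly to distributions. Define $w_U$ likewise. On $\Pi$, these functions agree with $v_Y$ and $v_U$.

We have

$$I(U^n;Y^n)=\sum_{i\le n}\mathbb E\,D(W(\cdot|X_i)\|Q_Y)-D(P_{Y^n}\|Q_Y^{\otimes n})-I(X^n;Y^n|U^n),$$

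and the same identity with the channels exchanged. Average the two with weights $\lambda$ and $1-\lambda$, and use (13). This gives

$$\Delta_n:=nC-I(U^n;Y^n)\ge\mathcal E_Y+\mathcal E_U, \tag{14}$$

where

$$\begin{aligned}\mathcal E_Y&=\lambda D(P_{Y^n}\|Q_Y^{\otimes n})+(1-\lambda)I(X^n;U^n|Y^n),\\ \mathcal E_U&=(1-\lambda)D(P_{U^n}\|Q_U^{\otimes n})+\lambda I(X^n;Y^n|U^n).\end{aligned}$$

We bound $\mathcal E_Y$. The bound for $\mathcal E_U$ is symmetric.

**Step 2: A pathwise identity.** For a finite-state source, let $Z=(S_0^n,X^n)$. For a block source, let $Z=X^k$ be one block, let the state be constant, and use only the times $0$ and $n=k$. Define

$$A_t=\ln\frac{P(Y^t)}{Q_Y(Y^t)},\qquad\Omega_t=\ln\frac{V(U^t|X^t)}{P(U^t|Y^t,S_t)},\qquad B_t=\ln\frac1{P(S_t|Y^t)},$$

$$\imath_t=\ln\frac{W(Y^t|X^t)}{Q_Y(Y^t)},\qquad J_t=\ln\frac{P(U^t,Y^t,S_t)}{V(U^t|X^t)W(Y^t|X^t)}.$$

Cancelling terms gives

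$$f_t:=\imath_t+J_t=A_t-\Omega_t-B_t. \tag{15}$$

Since $\mathbb E\Omega_n=H(U^n|Y^n,S_n)-H(U^n|X^n)\le I(X^n;U^n|Y^n)$,

$$\mathcal E_Y\ge\lambda\,\mathbb EA_n+(1-\lambda)\,\mathbb E\Omega_n. \tag{16}$$

The processes $A$ and $\Omega$ start at $0$ and are nearly nondecreasing:

$$\mathbb E(A_t-A_s)^-\le1,\qquad\mathbb E(\Omega_t-\Omega_s)^-\le1\qquad(s<t). \tag{17}$$

To see this, first note that $e^{A_s-A_t}=Q_Y(Y_{s+1}^t)/P(Y_{s+1}^t|Y^s)$ has mean at most $1$. Next let $\mathcal F=(Y^t,S_s,X_{s+1}^t,S_t)$. The state $S_s$ separates past and future, so

$$P(U^t|\mathcal F)=P(U^s|Y^s,S_s)\,V(U_{s+1}^t|X_{s+1}^t).$$

Hence $e^{\Omega_s-\Omega_t}=P(U^t|Y^t,S_t)/P(U^t|\mathcal F)$ also has mean at most $1$. Now (17) follows from $x^-\le e^{-x}$.

Given $Z$, the process $\imath_t$ has independent bounded increments with variances $w_Y(X_i)$. The next lemma shows that, for a good source, $J_t$ cannot cancel their fluctuations.

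*Lemma 3.4:* For $t\ge3$, with $c$ depending only on the alphabets,

$$\mathbb E\operatorname{Var}(J_t|Z)\le(2+2\ln t)\big[I(X^t;U^t|Y^t)+I(X^t;Y^t|U^t)\big]+c.$$

*Proof:* See Appendix V. ∎

Combined with (14), this gives

$$\mathbb E\big|J_t-\mathbb E[J_t|Z]\big|=O\big(1+\sqrt{\Delta_t\ln t}\big). \tag{18}$$

**Step 3: Block sources.** Take an optimal block. By Theorem 3.2, $\Delta_k=O(\sqrt k)$. Let $\rho(x)=\lambda x^++(1-\lambda)x^-$. Since $B_k=0$ and $\rho$ is subadditive, (15) gives

$$\rho(f_k)\le\lambda A_k+(1-\lambda)\Omega_k+A_k^-+\Omega_k^-.$$

Thus $\mathcal E_Y\ge\mathbb E\rho(f_k)-2$ by (16) and (17).

Let $T$ be the type of $X^k$. By (N) and (18), $f_k$ is within $o(\sqrt k)$ in mean absolute distance of $\mathbb E[f_k|Z]+\sqrt{kw_Y(T)}\,G$, with $G$ independent of $Z$. For every $d$ and every $\sigma>0$,

$$\mathbb E\rho(d+\sigma G)=\sigma\big[g(d/\sigma)-(1-\lambda)d/\sigma\big]\ge\sigma\kappa(\lambda).$$

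Adding the corresponding bound for $\mathcal E_U$ yields

$$\Delta_k\ge\kappa(\lambda)\sqrt k\;\mathbb E\Big[\sqrt{w_Y(T)}+\sqrt{w_U(T)}\Big]-o(\sqrt k).$$

Finally, $I(U^k;Y^k)\le H(T)+k\,\mathbb E\min\{I_Y(T),I_U(T)\}$ and $H(T)=O(\ln k)$. So the distance from $T$ to $\Pi$ tends to $0$ in probability. This proves (2).

**Step 4: The range of $B_t$.** For $N$-state sources put $L=\ln N$. For Markov sources put $L=k(H(p^*)-C)$ and $S_t=X_{t-k+1}^t$. In both cases, take sources within $o(1/L)$ of the optimum. Then $C-\bar I=O(1/L)$ by Theorem 3.2. We claim that

$$\mathbb E(B_t-L)^+=o(L), \tag{19}$$

uniformly in $t$, with $t\ge k$ in the Markov case.

For $N$-state sources, this follows from $\mathbb Ee^{B_t}\le N$.

For Markov sources, let $T$ be the type of $k$ consecutive letters. Both $I(X^n;Y^n)$ and $I(X^n;U^n)$ are subadditive in $n$, so

$$k\bar I\le\lambda I(X^k;Y^k)+(1-\lambda)I(X^k;U^k)\le k\,\mathbb E[\lambda I_Y(T)+(1-\lambda)I_U(T)]+O(\ln k).$$

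Uniqueness of $p^*$ forces $T\to p^*$ in probability. For a strictly positive kernel $\hat P(x|y)$, put

$$\hat B_t=-\sum_{i=t-k+1}^t\ln\hat P(X_i|Y_i).$$

Then $\mathbb Ee^{B_t-\hat B_t}\le1$. Moreover, $\hat B_t/k$ converges in mean to the expectation of $-\ln\hat P(X|Y)$ under $p^*(x)W(y|x)$. That expectation can be made arbitrarily close to $H(p^*)-I_Y(p^*)=L/k$, which proves (19).

**Step 5: Finite-state and Markov sources.** Define

$$K(f)=\lambda\Gamma_1(f)+(1-\lambda)\Gamma_1(-f).$$

We have no control over the conditional mean of $f_t$ given $Z$. The next lemma shows that none is needed.

*Lemma 3.5:* Let $f$ have $m$ independent Gaussian increments of variance $\delta$ and arbitrary means. For sufficiently small $\delta$, and with $c$ depending only on $\lambda$,

$$\mathbb EK(f)\ge\tfrac12\psi(\lambda)m\delta-c(1+m\delta^{5/4}).$$

*Proof:* See Appendix VI. ∎

Fix an integer $\tau$, a small $\delta$, and a much smaller $\eta$ with $1/\eta$ an integer. Use the grid $t_j=\lceil j\eta L^2\rceil$ for $1\le j\le\tau/\eta$, and let $n$ be its last point. Put

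$$\mathcal R=\sum_{s<t}\big[(A_t-A_s)^-+(\Omega_t-\Omega_s)^-\big]+\sum_t(B_t-L)^+,$$

where $t$ ranges over the grid and $s$ over the grid together with $0$. The grid has a fixed number of points, so $\mathbb E\mathcal R=o(L)$ by (17) and (19).

Restrict $f$ to the grid. Summing (15) over any family of intervals, and using $B_t\ge0$, gives

$$\Gamma_L(f)\le A_n+\mathcal R,\qquad\Gamma_L(-f)\le\Omega_n+\mathcal R.$$

By (16), therefore,

$$\mathcal E_Y/L\ge\mathbb EK(f/L)-o(1). \tag{20}$$

By (1), $\Delta_t=O(L)$ on the grid, so (18) is $o(L)$ there. Apply (N) to the increments of $\imath$ between grid points. Up to $o(1)$ in expected $\ell^1$ distance, we can then replace $f_{t_j}/L$ by

$$d_j(Z)+\beta(\sigma_j),\qquad\sigma_j=L^{-2}\sum_{i\le t_j}w_Y(X_i).$$

Here $d_j(Z)=\mathbb E[f_{t_j}|Z]/L$, and $\beta$ is a standard Brownian motion independent of $Z$.

Condition on $Z$. Both $\sigma_1$ and the successive gaps of $(\sigma_j)$ are $O(\eta)$. For each $l=0,\dots,\lfloor\sigma_{\tau/\eta}/\delta\rfloor$, keep the first index with $\sigma_j\ge l\delta$, and delete all other indices. This cannot increase $K$. At the kept indices, replace $\beta(\sigma_j)$ by $\beta(l\delta)$, at a total expected cost $O(\tau\sqrt\eta/\delta)$.

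Lemma 3.5 now applies. Since $\mathbb E\sigma_{\tau/\eta}=\tau w_Y(\bar p)+o(1)$, (20) gives

$$\frac{\mathcal E_Y}{\tau L}\ge\frac{\psi(\lambda)}2w_Y(\bar p)-O\Big(\frac1\tau+\delta^{1/4}+\frac{\sqrt\eta}\delta\Big)-o(1),$$

where the implied constant depends only on the channels.

Add the bound for $\mathcal E_U$. By (1) and (14), the sum of the left sides is at most $L(C-\bar I)+O(1/\tau)+o(1)$. By (12), the distance from $\bar p$ to $\Pi$ tends to $0$. Let $L\to\infty$, then $\eta\to0$, then $\delta\to0$ and $\tau\to\infty$. We obtain

$$\liminf L(C-\bar I)\ge\tfrac12\psi(\lambda)\min_{p\in\Pi}\big(v_Y(p)+v_U(p)\big).$$

This proves (3). It also proves (4), where $\Pi=\{p^*\}$. ∎

*Remark 3.2:* Identity (15) describes a buffer. The unresolved uncertainty $B_t$ about the state lies essentially between $0$ and $L$. Information that arrives while the buffer is empty is wasted and is counted by $A_t$. Uncertainty that overflows is counted by $\Omega_t$. A block source empties the buffer every $k$ letters and loses order $\sqrt k$ each time. A finite-state source can carry it forward, and loses order $L$ only once in order $L^2$ letters.

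### C. Binary Symmetric Case

*Theorem 3.4:* Let $W$ and $V$ be binary symmetric channels with the same crossover probability $p\in(0,1/2)$, and let $v=p(1-p)\ln^2\frac{1-p}p$. Then $C=\ln2-h(p)$, and

$$C-C^{\mathrm B}_k\sim\sqrt{\frac{2v}{\pi k}},\qquad C-C^{\mathrm S}_N\sim\frac v{\ln N},\qquad C-C^{\mathrm M}_k\sim\frac v{k\,h(p)}.$$

*Proof:* Here $\Lambda=[0,1]$, so $\lambda=1/2$, $\kappa(\lambda)=(2\pi)^{-1/2}$ and $\psi(\lambda)=1$. The unique optimal input is uniform. It has $v_Y=v_U=v$ and $H(p^*)-C=h(p)$. Substitute into Theorem 3.1. ∎

*Numerical Results:* For $p=0.11$, the i.i.d. capacity of [1] is $\ln2-h(2p(1-p))\approx0.199$ nats, whereas $C\approx0.347$ nats. The three gaps are asymptotically about $0.522/\sqrt k$, $0.428/\ln N$ and $1.235/k$.

## IV. Conclusion

For finite memoryless channels, we determined the $1/\sqrt k$ and $1/\ln N$ terms in the capacity of asymmetric codebooks generated by block and finite-state sources. Under the additional hypothesis of (4), we also determined the $1/k$ term for Markov sources. When these coefficients are positive, a gap $\epsilon$ requires blocks of length $\Theta(\epsilon^{-2})$, but Markov order only $\Theta(\epsilon^{-1})$. The Markov coefficient without uniqueness of the maximizer, and the true order of the gap when a coefficient vanishes, are not determined here.

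## Appendix I: Proof of Lemma 2.1

The pair process $(U_t,Y_t)$ is stationary and ergodic. By the Shannon–McMillan–Breiman theorem, the correct decoder codeword is jointly typical with $Y^n$ with probability tending to $1$. Every other decoder codeword is independent of $Y^n$, and is jointly typical with it with probability at most $e^{-n(\bar I-3\epsilon)}$. So all rates below $\bar I$ are achievable.

Conversely, the mutual information between the message and the decoder's data is at most $H(Y^n)-H(Y^n|U^n)$. Fano's inequality gives $R\le\bar I$.

Revealing the phase of a block source changes mutual information by at most $\ln k$, which gives the second claim. For an $N$-state source, $H(Y^n)$ exceeds $n$ times its entropy rate by $I(Y^n;Y_{-\infty}^0)\in[0,H(S_0)]$. The same holds for $U^n$ and $(U^n,Y^n)$, which gives (1). □

## Appendix II: Proof of Lemma 3.1

Let $\xi_j$ be the increments. Put $q_0=0$, and let $q_j$ be the projection of $q_{j-1}+\xi_j$ onto $[0,1]$. The overflow and underflow at step $j$ are $u_j=(q_{j-1}+\xi_j-1)^+$ and $\ell_j=(q_{j-1}+\xi_j)^-$. Denote their totals by $u$ and $\ell$. For $i<t$,

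$$f_t-f_i=q_t-q_i+\sum_{i<j\le t}(u_j-\ell_j),$$

so $\Gamma_1(f)\le u$. For the reverse inequality, split time at the zeros of $q$. In each piece containing an overflow, take the interval from its initial zero to its last overflow. These intervals contain every overflow and no underflow. Hence $\Gamma_1(f)=u$.

Let $F(q)=(e^{-\theta q}-1+\theta q)/\theta^2$, read as $q^2/2$ when $\theta=0$. Then

$$F''+\theta F'=1,\qquad F'(0)=0,\qquad F'(1)=1/\chi(\theta).$$

Taylor's formula gives $\mathbb E[F(q+\xi_j)-F(q)]=\frac12s_j(1+O(\epsilon))$ for $q\in[0,1]$. The projection then lowers $F$ by $u_j/\chi(\theta)+O(\epsilon)(u_j+\ell_j)$. Summing over $j$,

$$\mathbb Eu/\chi(\theta)=s/2+O\big(1+\epsilon s+\epsilon\,\mathbb Eu+\epsilon\,\mathbb E\ell\big).$$

Also $\mathbb E\ell=\mathbb Eu-\theta s/2+O(1)$. For small $\epsilon_0$, these two relations give $\mathbb Eu+\mathbb E\ell=O(1+s)$, and then the claim. All constants depend only on $\Theta$. □

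## Appendix III: Proof of Lemma 3.2

Let $\mathcal K\subset\mathbb R^2$ consist of the vectors dominated by $c\,(I_Y(p')-C,\ I_U(p')-C)$ for some $c\ge0$ and some $p'$. By concavity, $\mathcal K$ is a convex cone. Its polar consists of the nonnegative multiples of $(\mu,1-\mu)$ with $\mu\in\Lambda$.

Consider $z=(r+\epsilon-\theta a_Y,\ r+\epsilon+\theta a_U)$. Its inner product with $(\mu,1-\mu)$ is $(\lambda-\mu)\theta(a_Y+a_U)$. This is nonpositive for $\mu\in\Lambda$, because $\theta$ is aligned and $\lambda$ is the point of $\Lambda$ closest to $1/2$. By the bipolar theorem, $z$ lies in the closure of $\mathcal K$.

Since $\mathcal K$ is closed under decreasing coordinates, $z-(\epsilon,\epsilon)\in\mathcal K$. Take the corresponding $c$ and $p'$. Concavity, together with $I_Y(p),I_U(p)\ge C$, gives both inequalities. □

## Appendix IV: Proof of Lemma 3.3

Write $H=H(p)$ and $\epsilon'=\epsilon(H-C)/2$. Except with probability at most $m/M$, the two paths have different inputs in every section. They then share no branch, and their $2n$ letters are i.i.d. with law $q$.

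Two subwords of length $b$ at different positions, even overlapping ones, agree with probability at most $(\max_xq(x))^b$. Since $q\to p$ and $H>0$, union and Chernoff bounds show that the following hold outside an event of probability $e^{-cb}$:

(i) all subwords of length $b$ are distinct;

(ii) each of them has $q$-probability at most $e^{-b(H-\epsilon')}$.

Condition on the window position and on two paths and words with these properties. The labels off the two paths remain independent.

A *candidate* consists of a phase, a starting node and $\bar m$ inputs, restarting at the root at a word boundary. The window prescribes the labels that the candidate must carry. It therefore also determines the candidate's branches, which lie at distinct depths. By (i), a matching candidate can use a branch of a true path only at the position where that branch actually occurs. In particular, a matching candidate with a wrong phase uses no such branch.

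By (ii), the expected number of matching candidates that use no true branch is at most

$$n(n+1)^{|\mathcal X|}M^{\nu+\bar m}e^{-\bar mb(H-\epsilon')}\le e^{(1-\epsilon)L-k(H-C-\epsilon')+o(L)}=e^{-\epsilon L/2+o(L)}.$$

Any other matching candidate with a wrong location has the right phase, lies within one word, and first meets the true path after $i\ge1$ sections. Its initial register and first $i$ inputs form a string of $\nu+i$ symbols, whose last $\nu$ are prescribed. Its first $i$ branches are off the true paths. The probability that such a candidate exists is thus at most

$$(n+1)^{|\mathcal X|}\sum_{i\ge1}\big(Me^{-b(H-\epsilon')}\big)^i\le e^{-cb}.$$

Since $b=\lfloor\sqrt L\rfloor$, the lemma follows. □

## Appendix V: Proof of Lemma 3.4

Given $Z$, the $2t$ output letters are independent, so (ES) applies. Consider the letter $Y_j$. Let $\mathcal F_j$ consist of $S_t$ and the other $2t-1$ output letters, and put

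$$\ell_j=\ln\frac{W(Y_j|X_j)}{P(Y_j|\mathcal F_j)}.$$

Then $J_t+\ell_j$ does not depend on $Y_j$, so this letter contributes at most $\mathbb E\ell_j^2$. We have $\mathbb Ee^{-\ell_j}\le1$ and

$$\mathbb Ee^{\ell_j}\le\mathbb E\sum_{y:\,P(y|\mathcal F_j)>0}\frac{W(y|X_j)}{P(y|\mathcal F_j)}\le|\mathcal Y|.$$

Put $a=2\ln t\ge2$. For $x\le a$, use the elementary inequality $x^2\le(2+x^+)(e^{-x}-1+x)$. For $x>a$, use $x^2\le a^2e^{x-a}$. Together they give

$$\mathbb E\ell_j^2\le(2+a)\,\mathbb E\ell_j+a^2t^{-2}|\mathcal Y|.$$

Finally, conditioning reduces entropy, so

$$\sum_j\mathbb E\ell_j=\sum_j\big[H(Y_j|\mathcal F_j)-H(Y_j|X_j)\big]\le H(Y^t|U^t)-H(Y^t|X^t)=I(X^t;Y^t|U^t).$$

Adding the same estimate for the letters $U_j$ completes the proof. □

## Appendix VI: Proof of Lemma 3.5

A cyclic shift of the increments changes $\Gamma_1(f)$ and $\Gamma_1(-f)$ by at most $1$ each, since at most one interval has to be split. The centered increments are i.i.d., so cyclically shifting only their means increases $\mathbb EK$ by at most $1$. Average the means over all $m$ shifts and use convexity. At a cost of $1$, we may thus assume that all means are equal.

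Replace each centered increment $\sqrt\delta\,G$ by its conditional expectation given the projection of $G$ onto $[-\delta^{-1/4},\delta^{-1/4}]$. By convexity, this does not increase $\mathbb EK$. The new centered increments are bounded by $2\delta^{1/4}$ and have variance $\delta'=\delta(1-O(\delta^{1/4}))$. Write the common mean as $\theta\delta'/2$, and let $\lambda_0=\min(\lambda,1-\lambda)$.

If $|\theta|>\psi(\lambda)/\lambda_0$, the single interval $(0,m]$ gives

$$\mathbb EK\ge\lambda_0|\theta|m\delta'/2-1\ge\psi(\lambda)m\delta'/2-1.$$

Otherwise, Lemma 3.1 applies to both $f$ and $-f$, and gives

$$\mathbb EK\ge\tfrac12m\delta'\big[\lambda\chi(\theta)+(1-\lambda)\chi(-\theta)\big]-O(1+m\delta^{5/4}).$$

The bracket equals $\chi(-\theta)+\lambda\theta$, which is at least $\psi(\lambda)$. □
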